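# Which Learning Rules Converge in Zero Sum and Partnership Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterise the learning rules that can join stochastic fictitious play in two population games without destroying its convergence. A rule is any time invariant, continuous time response to the history of own payoff vectors that has Lipschitz fading memory and bounded speed. Such a rule preserves global convergence in all rescaled zero sum games if and only if, against every periodic stream of payoffs, it earns at least as much as its own average strategy. It preserves convergence in all rescaled partnership games if and only if, against every such stream, its changes of strategy are on average weak improvements. Any mixture of rules that pass the relevant test converges, provided some agents apply stochastic fictitious play to all their strategies. If a rule fails, then for any prescribed share of users there is a finite game of the class in which these users, together with low noise logit fictitious players who have a suitable learning rate, cycle forever from an open set of histories.

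*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Learning, Stochastic Fictitious Play, Heterogeneity, No Regret, Zero Sum Games, Potential Games.

## 1 Introduction

Two classes of games carry much of the case that equilibrium can be learned. Fictitious play converges in zero sum games (Robinson, 1951) and in games of common interest (Monderer and Shapley, 1996), although it fails in general (Shapley, 1964). Hofbauer and Hopkins (2005) proved convergence in both classes for all perturbed best response dynamics. They also proved a converse: an isolated, completely mixed equilibrium is stable under all these dynamics only if the game is a rescaled zero sum game. Their motive was that little is known about how people learn, and that experimental subjects differ widely (Cheung and Friedman, 1997). They concluded that stability in the two classes depends very little on the learning process.

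This paper determines how far that conclusion holds. Hofbauer and Hopkins fix the learning rules and characterise the games. We fix the games and characterise the rules. Suppose that some agents in a population of stochastic fictitious players learn in a different way. For which ways of learning does convergence survive?

We impose no functional form. A rule may be any nonlinear, time invariant response to past payoff vectors, provided it has fading memory, in a Lipschitz sense, and moves at bounded speed. The answer consists of two tests, in which the learner is placed alone in front of a periodic stream of payoff vectors $w(t)$ and responds with mixed strategies $p(t)$. Writing $\langle\cdot\rangle$ for the average over a period, the tests are
$$\langle p\cdot w\rangle\ge\langle p\rangle\cdot\langle w\rangle\quad\text{for zero sum games},\qquad \langle \dot p\cdot w\rangle\ge 0\quad\text{for partnership games}.$$
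The first turns out to be a no regret condition. Rules that pass a test can be mixed in any proportions, and play converges in the corresponding games as long as some agents apply stochastic fictitious play to all their strategies.

Our main result is that the tests are also necessary. If a rule fails, we construct a finite game of the corresponding class in which its users and ordinary fictitious players, with a suitable learning rate and little noise, cycle forever. The share of users can be as small as we like. The cycling occurs for an open set of histories and survives small changes in payoffs. Thus in each class of games there is a largest family of rules that can coexist with stochastic fictitious play, and we identify it.

There are several consequences. Among locally Lipschitz choice functions applied to exponentially weighted beliefs, exactly those derived from a convex control cost pass either test. The replicator dynamics with mutation pass both. More surprisingly, the two standard readings of the perturbed best response dynamics, as belief learning and as revision with inertia, are incompatible. Each converges in zero sum games on its own, but a small share of agents of the second kind among agents of the first can produce permanent cycles.

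The sufficiency of the tests rests on passivity arguments that are familiar in control theory and have been applied to games by Fox and Shamma (2013), Gao and Pavel (2021) and others. Converse results exist too, but they allow the learner to be destabilised by a general dynamic environment (Mabrok and Shamma, 2016; Khong and van der Schaft, 2018). Here the environment must be a fixed payoff matrix played by myopic agents who would converge if left alone. Section 6 gives a fuller comparison.

## 2 Learning Rules and Learning Dynamics

Let $S_n$ be the simplex of mixed strategies, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ the Euclidean norm. A statement about payoff vectors holds *modulo* $\mathbf 1$ if it holds after projection orthogonal to $\mathbf 1$. A *stream* is a bounded measurable function $w:\mathbb R\to\mathbb R^n$, where $w_a(t)$ is the payoff to strategy $a$ at time $t$.

A *learning rule* on $n$ strategies assigns to each stream $w$ a *response* $p:\mathbb R\to S_n$, in a way that commutes with time shifts. For every $M$ we require the following of streams bounded by $M$.

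1. *Fading memory.* There is a function $h\ge0$ with $\int_0^\infty(1+\tau)h(\tau)\,d\tau<\infty$ such that the responses $p,\tilde p$ to streams $w,\tilde w$ satisfy
$$|p(t)-\tilde p(t)|\le\int_0^\infty h(\tau)\,|w(t-\tau)-\tilde w(t-\tau)|\,d\tau. \tag{1}$$
2. *Bounded speed.* Responses are Lipschitz in $t$, with a constant that depends only on $M$.

The first condition is a Lipschitz form of the fading memory of Boyd and Chua (1985). The response to a periodic stream is periodic. The response to a constant stream $\hat w$ is a constant $C(\hat w)$, and we call the continuous function $C$ the *steady state choice* of the rule.

The leading example is *stochastic fictitious play* with learning rate $\lambda>0$ and noise $\varepsilon>0$:
$$u(t)=\int_0^\infty k(\tau)w(t-\tau)\,d\tau,\qquad k(\tau)=\lambda e^{-\lambda\tau},\qquad p(t)=\arg\max_{p\in S_n}\,[\,p\cdot u(t)+\varepsilon v(p)\,]. \tag{2}$$
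As in Hofbauer and Hopkins (2005), the perturbation $v$ is $C^2$ on the interior of the simplex, its Hessian is negative definite on the tangent space, and its gradient blows up at the boundary. Entropy gives logit choice. For bounded $u$ the maximiser stays in a compact subset of the interior and satisfies $u=-\varepsilon v'(p)$ modulo $\mathbf 1$. Note that $\dot u=\lambda(w-u)$.

Two populations play a bimatrix game $(A,B)$. The rows of $A$ are the strategies of population 1, and the rows of $B$ those of population 2. Following Hofbauer and Sigmund (1998), the game is *rescaled zero sum* ($\sigma=-1$) or *rescaled partnership* ($\sigma=+1$) if there are $\alpha,\beta>0$ and a matrix $A'$ such that $\alpha A-A'$ and $\beta B-\sigma A'^T$ have constant columns. Then, for all $p,q$ and all vectors $\xi,\xi'$ whose coordinates sum to zero,
$$\alpha\,\xi\cdot Aq=\xi\cdot A'q,\qquad \beta\,\xi'\cdot Bp=\sigma\,p\cdot A'\xi'. \tag{3}$$

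A *society* divides each population into finitely many types. Type $\theta$ has a share $m_\theta>0$ of its population, a nonempty set of strategies that it considers, and a learning rule on that set. If the types play $p_\theta(t)$, aggregate play in the two populations is given by the share weighted averages $\bar p(t)$ and $\bar q(t)$. The stream $w_\theta$ of type $\theta$ is the restriction of $A\bar q$ or $B\bar p$ to the strategies it considers. Play at times $t<0$ is an arbitrary measurable *history*, and from time 0 each $p_\theta$ is the response to $w_\theta$. By (1) and the contraction principle on short intervals, each history has a unique continuation.

If each population is a single type that applies (2) with $\lambda=1$ to all its strategies, the exponentially weighted averages $x,y$ of $\bar p,\bar q$ follow the perturbed best response dynamics
$$\dot x=C_1(Ay)-x,\qquad \dot y=C_2(Bx)-y. \tag{4}$$
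We call a society *anchored* if at least one type applies stochastic fictitious play to all the strategies of its population.

An *equilibrium* is a constant profile with $p_\theta=C_\theta(w_\theta)$ for all $\theta$. One exists by Brouwer's theorem. Play *settles* if, for every $T$, the uniform distance on $[t-T,t]$ between play and the set of constant equilibrium paths tends to zero as $t\to\infty$.

Finally, a rule passes the *timing test* if
$$\langle p\cdot w\rangle\ge\langle p\rangle\cdot\langle w\rangle \tag{Z}$$
for every periodic stream. That is, the timing of the learner's choices does no harm. It passes the *adjustment test* if
$$\langle\dot p\cdot w\rangle\ge0 \tag{P}$$
for every periodic stream. That is, on average the learner does not shift weight toward strategies that are currently worse.

## 3 Results on Global Convergence

The tests concern only periodic streams, but fading memory extends them to other streams.

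**Lemma 3.1** *(a) A rule passes (Z) if and only if for each $M$ there is a $K$ such that*
$$\int_s^t\big(p-C(\hat w)\big)\cdot(w-\hat w)\ge-K \tag{5}$$
*for all $s<t$, all streams $w$ bounded by $M$ and all constant vectors $\hat w$ bounded by $M$.*

*(b) If a rule passes (P), then for each $M$ there is a $K$ such that $\int_s^t\dot p\cdot w\ge-K$ whenever $w$ is bounded by $M$ and is $M$-Lipschitz on $[s,t]$.*

*(c) If a rule passes either test, its response to any stream $\hat w+c(t)\mathbf 1$ is the constant $C(\hat w)$.*

**Proof:** If a stream $\tilde w$ bounded by $M$ agrees with $w$ on $[s,t]$, then (1) gives
$$\int_s^t|p-\tilde p|\le 2M\int_0^\infty\tau h(\tau)\,d\tau. \tag{6}$$

(a) Let $\tilde w$ have period $T>t-s$, and equal $w$ on $[s,t]$ and $\hat w$ on the rest of a period. With $\hat p=C(\hat w)$, the test reads
$$\int_s^t(\tilde p-\hat p)\cdot(w-\hat w)\ge\frac1T\Big(\int_s^{s+T}(\tilde p-\hat p)\Big)\cdot\Big(\int_s^t(w-\hat w)\Big).$$
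By (1), the first bracket is bounded as $T\to\infty$, so the right side tends to zero. Now (6) gives (5). Conversely, apply (5) to a periodic stream with $\hat w=\langle w\rangle$, divide by $t-s$ and let $t\to\infty$.

(b) Let $\tilde w$ have period $t-s+1$, equal $w$ on $[s,t]$, and be affine on $[t,t+1]$. Integration by parts turns (P) into $\oint\tilde p\cdot d\tilde w\le0$, so $\int_s^t\tilde p\cdot\dot w\le2M$. By (6), $\int_s^tp\cdot\dot w$ is bounded above. Integrate by parts again.

(c) First let $c$ be periodic, and let $p^0$ be the response. Apply the test to $\hat w+c\mathbf 1+\epsilon\xi$, where $\xi$ is smooth with the same period. The terms in $\hat w$ and $c$ drop out. Dividing by $\epsilon>0$ and letting $\epsilon\to0$ gives $\langle(p^0-\langle p^0\rangle)\cdot\xi\rangle\ge0$ under (Z), and $\langle p^0\cdot\dot\xi\rangle\le0$ under (P). Since $\xi$ is arbitrary, $p^0$ is constant.

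For general $c$, use the function of period $2T$ that equals $c$ on $(t-T,t]$ and zero on $(t-2T,t-T]$. The response is constant. As $T\to\infty$, its value at $t$ tends to the original response at $t$, and its value at $t-T$ tends to $C(\hat w)$. QED

Inequality (5) bounds the learner's regret against the fixed strategy $C(\hat w)$, up to an allowance of $2|\hat w|$ per unit of time. Under (2), any interior strategy $\hat p$ is the steady state choice for $\hat w=-\varepsilon v'(\hat p)$, so the allowance is of order $\varepsilon$. This is the approximate consistency of Fudenberg and Levine (1995). The next lemma records the standard fact that stochastic fictitious play satisfies both inequalities with something to spare.

**Lemma 3.2** *For the rule (2) and each $M$ there are $c>0$ and $K$ such that, if $w$ and $\hat w$ are bounded by $M$ and $\hat p=C(\hat w)$,*
$$\int_s^t(p-\hat p)\cdot(w-\hat w)\ge c\int_s^t|p-\hat p|^2-K,\qquad \int_s^t\dot p\cdot w\ge c\int_s^t|\dot p|^2-K.$$

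**Proof:** Let $\varphi(u)$ be the maximum in (2), so that $\nabla\varphi=C$. Since $w=u+\dot u/\lambda$,
$$(p-\hat p)\cdot(w-\hat w)=\frac1\lambda\frac d{dt}\big[\varphi(u)-\hat p\cdot u\big]+(p-\hat p)\cdot(u-\hat w),$$
$$\dot p\cdot w=-\varepsilon\frac d{dt}v(p)-\frac\varepsilon\lambda\,\dot p\cdot v''(p)\dot p .$$
The differentiated terms are bounded, and $v$ is strongly concave on compact convex subsets of the interior. QED

**Theorem 3.3** *In a rescaled zero sum game, an anchored society whose rules all pass (Z) has a unique equilibrium, and play converges to it from every history.*

**Proof:** Let $(\hat p_\theta)$ be an equilibrium, with payoff vectors $\hat w_\theta$. Put $\alpha_\theta=\alpha m_\theta$ in population 1 and $\alpha_\theta=\beta m_\theta$ in population 2. By (3),
$$\sum_\theta\alpha_\theta\,(p_\theta-\hat p_\theta)\cdot(w_\theta-\hat w_\theta)=0 .$$
Integrate and apply Lemmas 3.1(a) and 3.2. For the anchoring type, say in population 1, we get $\int_0^\infty|p_\theta-\hat p_\theta|^2<\infty$. As $p_\theta$ is Lipschitz, $p_\theta\to\hat p_\theta$, and so $u_\theta\to\hat w_\theta$ modulo $\mathbf 1$.

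The derivative $\dot u_\theta=\lambda(w_\theta-u_\theta)$ is uniformly continuous for $t>0$, so it tends to zero modulo $\mathbf 1$. Hence $A\bar q(t)$ converges to its equilibrium value modulo $\mathbf 1$. By Lemma 3.1(c) and (1), every type in population 1 converges to its equilibrium strategy. Then $B\bar p(t)$ converges, and by (1) so does every type in population 2. Uniqueness follows because every equilibrium is a solution. QED

**Theorem 3.4** *In a rescaled partnership game, play in an anchored society whose rules all pass (P) settles from every history.*

**Proof:** With the same weights, (3) gives
$$\frac d{dt}\,\bar p\cdot A'\bar q=\sum_\theta\alpha_\theta\,\dot p_\theta\cdot w_\theta .$$
All streams are Lipschitz for $t\ge0$. Integrating and applying Lemmas 3.1(b) and 3.2 gives $\int_0^\infty|\dot p_\theta|^2<\infty$ for the anchoring type, say in population 1. So, modulo $\mathbf 1$, $\dot u_\theta$ is square integrable. Being uniformly continuous, it tends to zero modulo $\mathbf 1$. Therefore $A\bar q(t-\tau)-A\bar q(t)\to0$ modulo $\mathbf 1$, uniformly for bounded $\tau$.

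By Lemma 3.1(c) and (1), every type in population 1 satisfies
$$p_\theta(t-\tau)-C_\theta(w_\theta(t))\to0,$$
uniformly for bounded $\tau$. Then $B\bar p(t-\tau)-B\bar p(t)\to0$, and (1) gives the same conclusion for population 2. Hence every limit of time translates of play is a constant equilibrium. QED

## 4 A Converse Result

Now let $R$ be a rule on $n$ strategies that fails (Z), in which case we put $\sigma=-1$, or fails (P), in which case $\sigma=+1$. Let $w^*$ be a stream of period $T$ on which it fails, with response $p^*$. We may take $w^*$ to be smooth. Indeed, mollifications of $w^*$ converge in $L^1$ over a period, their responses converge uniformly by (1), and the derivatives of the responses are bounded and converge weakly. Take $h$ from (1) with $M=1+\max|w^*|$, and put
$$H=\int_0^\infty h,\qquad W=\max|\dot w^*|,\qquad \Gamma=1+4HW^2 .$$

The idea is to have two groups of fictitious players travel round a circle at unit speed. When population 2 is at position $r$, the users of $R$ receive the payoff vector $w^*(r)$. Their response feeds back into the payoffs of population 2, and failure of the test means that this feedback has the sign needed to keep the motion going. The first lemma finds payoffs for which it is strictly optimal to be at position $t$ at time $t$. A *test function* is a smooth function with compact support.

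**Lemma 4.1** *There are $\lambda>0$, $\eta\in(0,\frac14]$, a $T$-periodic $C^2$ function $\ell$, and test functions $g_1,g_2$ that are affine on $[-\eta,\eta]$ and satisfy $g_2(r)=\sigma g_1(-r)$, with the following property. With $k(\tau)=\lambda e^{-\lambda\tau}$, let*
$$x^*(t)=\int_0^\infty k(\tau)p^*(t-\tau)\,d\tau,\qquad f_i(r)=\int_0^\infty k(\tau)g_i(r+\tau)\,d\tau,$$
$$\Phi_1(t,r)=f_1(r-t),\qquad \Phi_2(t,r)=f_2(r-t)+\sigma x^*(t)\cdot w^*(r)+\ell(r).$$
*Then for $i=1,2$ and all real $t,r$,*
$$\Phi_i(t,t)-\Phi_i(t,r)\ge\Gamma\min\{(r-t)^2,\eta^2\}. \tag{7}$$

**Proof:** For any $\lambda$ put
$$\gamma=\tfrac12\langle x^*\cdot\dot w^*\rangle=-\tfrac\lambda2\langle(p^*-x^*)\cdot w^*\rangle .$$
As $\lambda\to0$, $x^*\to\langle p^*\rangle$. As $\lambda\to\infty$, $x^*\to p^*$. Since the test fails, there is a $c_0>0$ such that $\gamma/\lambda\to c_0$ as $\lambda\to0$ if $\sigma=-1$, and $\gamma\to c_0$ as $\lambda\to\infty$ if $\sigma=+1$.

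Define $\ell$ by $\ell'=\sigma(2\gamma-x^*\cdot\dot w^*)$, which has mean zero. Then $G(t,r)=\sigma x^*(t)\cdot w^*(r)+\ell(r)$ is periodic in $r$, and
$$\partial_rG(t,r)=2\sigma\gamma+\sigma\big(x^*(t)-x^*(r)\big)\cdot\dot w^*(r).$$
Now $|\dot x^*|$ is at most $2\lambda$, and at most the Lipschitz constant of $p^*$. So the $C^2$ norm of $r\mapsto G(t,t+r)-G(t,t)$ is bounded uniformly in $t$ and $\lambda$, and is $O(\lambda)$ as $\lambda\to0$.

Let $Z$ be a test function with $Z'(0)=\gamma$ and $Z''(0)=-\lambda\gamma$. Take $g_1=Z-Z''/\lambda^2$ and $g_2(r)=\sigma g_1(-r)$. Since $f_i$ is the bounded solution of $f_i-f_i'/\lambda=g_i$,
$$f_1(r)=Z(r)+Z'(r)/\lambda,\qquad f_2(r)=\sigma\big(Z(-r)-Z'(-r)/\lambda\big).$$
Thus $f_1'(0)=0$ and $f_2'(0)=-2\sigma\gamma$. The functions $\Psi_{i,t}(r)=\Phi_i(t,t+r)-\Phi_i(t,t)$ therefore have zero value and zero derivative at the origin. We will use the fact that, for fixed $a>0$, any such function is bounded in absolute value by a constant times its $C^2$ norm times $\min\{r^2,a^2\}$.

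Choose an even test function $\psi$ with $\psi(r)=1-r^2$ on $[-1,1]$, $\psi\le0$ elsewhere, and $\int\psi=0$. Choose an odd test function $\chi$ with $\chi'(0)=1$.

- If $\sigma=-1$, fix $a>0$ with $c_0/a^2>2\Gamma$, and let $Z$ be the test function with $Z'(r)=\gamma\psi(r/a)-\lambda\gamma\chi(r)$. As $\lambda\to0$, $\Psi_{i,t}\to c_0(\psi(\cdot/a)-1)$ in $C^2$, uniformly in $t$.
- If $\sigma=+1$, put $a=1$ and $Z=\frac12\lambda\gamma\psi+\gamma\chi$. As $\lambda\to\infty$, $\Psi_{i,t}/\lambda\to\frac12c_0(\psi-1)$ in $C^2$, uniformly in $t$.

In either case we can fix $\lambda$ so that $\Psi_{i,t}(r)\le-2\Gamma\min\{r^2,a^2\}$ for all $i,t,r$.

It remains to make $g_1$ affine near zero. Replace it by its tangent on $[-\eta,\eta]$, with a cutoff supported in $[-2\eta,2\eta]$. This changes $g_1$ by $O(\eta)$ in $C^1$, and hence each $f_i$ by $O(\eta)$ in $C^2$. The number $f_1'(0)$ depends only on the values of $g_1$ on the positive half line, and $f_2'(0)$ only on its values on the negative half line. Both can be restored by adding to $g_1$ multiples, of size $O(\eta)$, of fixed nonnegative test functions supported in $(1,2)$ and $(-2,-1)$. For small $\eta\le\min\{a,\frac14\}$, (7) follows. QED

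Uniform motion need not be stable for these payoffs. To stabilise it we give each strategy a second, *announced* position, close to the true one. A player who is ahead is paid according to where her opponent announced he was. Announcements are governed by very small payoffs that make them behave like synchronising clocks.

Fix a smooth probability density $\rho$ that is positive on $(\frac12,1)$ and zero elsewhere. Let $d$ vanish on $(-\infty,\frac12]$ and satisfy $d''(r)=-e^{\lambda r}\rho(r)$. Then $d$ is concave, Lipschitz, and affine on $[1,\infty)$, and
$$k\,d''=-\lambda\rho,\qquad \int_0^\infty k\,d'=-1. \tag{8}$$
Let $c\in(0,1)$ be twice the minimum of the convolution powers $\rho^{*10}$ and $\rho^{*11}$ over $[6,9]$, and put $\nu=c/24$.

We will choose small positive numbers $\zeta,\omega,\kappa,1/L,\Delta,\delta$, in that order, with $\zeta\le\eta/16$, $L$ a multiple of $T$, and $L/\Delta$ an odd integer. Place a grid of mesh $\Delta$ on the circle $\mathbb R/L\mathbb Z$. A *pair* $s=(r,b)$ consists of two grid points at distance at most $\zeta$, the true position $r$ and the announced position $b$.

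Given pairs $s=(r,b)$ and $s'=(r',b')$, choose real representatives with $|r-r'|<L/2$, $|b-r|\le\zeta$ and $|b'-r'|\le\zeta$. If $r-r'\ge-\eta/2$, define
$$\pi_i(s,s')=g_i(r-b')+g_i'(0)(b'-r')+\kappa\big[d(b-b')-d(r-b')+(b-r)+\sigma(b'-r')\big]. \tag{9}$$
Otherwise put $\pi_i(s,s')=\sigma\pi_{3-i}(s',s)$. When $|r-r'|\le\eta/2$, formula (9) reduces to
$$g_i(0)+g_i'(0)(r-r')+\kappa(b-r)+\sigma\kappa(b'-r').$$
Since $g_2(0)=\sigma g_1(0)$ and $g_2'(0)=-\sigma g_1'(0)$, it follows that $\pi_2(s',s)=\sigma\pi_1(s,s')$ for all $s,s'$. Moreover, uniformly in $L$ and in $\kappa\le1$,
$$\pi_i(s,s')=g_i(r-r')+O(\zeta). \tag{10}$$

Fix a share $\mu\in(0,1)$. The columns of our matrix $A$ are the pairs. Its rows are the pairs and $n$ further strategies $a=1,\dots,n$. Set
$$A_{as'}=w^*_a(r'),\qquad A_{ss'}=\frac\mu{1-\mu}\big[\pi_1(s,s')+\sigma\ell(r')\big]+A_0,\qquad B=\sigma A^T. \tag{11}$$
The constant $A_0$ is so large that each entry $A_{ss'}$ exceeds each entry $A_{as'}$ by at least one. A share $\mu$ of population 1 applies $R$ to the $n$ further strategies and plays $p(t)$. The rest of population 1 (group 1) and all of population 2 (group 2) are fictitious players with learning rate $\lambda$.

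Suppose group 1 uses only pairs. Up to a positive factor and a term that does not depend on $s$, group $i$ at time $t$ values the pair $s=(r,b)$ at
$$U_i(r,b)=\int_0^\infty k(\tau)\,\mathsf E\,\pi_i(s,s')\,d\tau+1_{i=2}\big[\sigma x(t)\cdot w^*(r)+\ell(r)\big].$$
Here $\mathsf E$ averages over the pairs $s'$ used by the other group at time $t-\tau$, and $x(t)=\int_0^\infty k(\tau)p(t-\tau)\,d\tau$.

In the *reference history*, at each $t<0$ the users of $R$ play $p^*(t)$ and both groups play the pair with $r=b$ nearest to $t$. Call a measurable path *admissible* if it has this history and, at each $t\ge0$,

- $p(t)$ is within $\delta$ of the strategy prescribed by $R$, and
- each group $i$ uses only pairs that maximise $U_i$ to within $\delta$.

The *phase* of a pair $(r,b)$ used at time $t$ is $b-t$, modulo $L$.

**Lemma 4.2** *The parameters can be chosen so that the following holds on every admissible path. There are real numbers $\vartheta_j$, with $\vartheta_j=0$ for $j\le0$ and $|\vartheta_{j+1}-\vartheta_j|\le\omega$, such that all phases in use are within $2\omega$ of $\vartheta_j$ during $[12j,12j+12)$, and within $\omega$ of $\vartheta_{j+1}$ during $[12j+11,12j+12)$.*

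**Proof:** The claim holds for $j<0$ if $\Delta\le\omega$. Let $j\ge0$, and assume it for all earlier blocks. Take $t\in[12j,12j+12)$, and assume also that the bound $2\omega$ holds in the current block up to time $t-\delta$. Steps 1 to 4 locate the pairs used at time $t$, and Step 5 closes the induction.

Put $t_0=t+\vartheta_j$. For $\tau\ge\delta$, a pair $(r',b')$ in use at time $t-\tau$ satisfies
$$b'=t_0-\tau+\beta',\qquad|\beta'|\le\omega(3+\tau), \tag{12}$$
and $|\beta'|\le3\omega$ if $\tau\le2$. Write $o=\omega+\kappa+\Delta+\delta+e^{-\lambda L/4}$. Constants implied by $O(\cdot)$ do not depend on the six parameters, on $t$, or on the path.

*Step 1: the users of $R$.* For $\tau\ge\delta$, their payoff vector at time $t-\tau$ is within $W(\zeta+\omega(3+\tau))$ of $w^*(t_0-\tau)$. By (1),
$$|p(t-\tau)-p^*(t_0-\tau)|\le HW\zeta+\delta+O(\omega(1+\tau))\qquad(\tau\ge\delta).$$
This also holds when $t-\tau<0$, since then $|\vartheta_j|\le\omega\tau/12$ and $p^*$ is Lipschitz. Hence
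$$|x(t)-x^*(t_0)|\le HW\zeta+O(o). \tag{13}$$

*Step 2: distant positions are not used.* Represent $r$ so that $|r-t_0|\le L/2$. By (10), (12) and (13),
$$U_i(r,b)=\Phi_i(t_0,r)+O(\zeta+o).$$
Here wrapping round the circle matters only for $\tau\ge L/2-O(1)$, because $g_i$ has compact support. Compare with the pair whose two positions are the grid point nearest $t_0$. By (7), if $\zeta$ and then $o$ are small enough, every $\delta$-optimal pair has $|r-t_0|\le\eta/4$. This fixes $\zeta$.

*Step 3: the true position.* Let $|r-t_0|\le\eta/4$ and $\delta\le\tau\le L/4$. For small $\omega$ and large $L$, (12) gives $-\eta/2\le r-r'<L/2$, so (9) applies. Therefore, up to a term independent of $(r,b)$,
$$U_i(r,b)=\int_\delta^{L/4}k(\tau)\,\mathsf E\,g_i(r-b')\,d\tau+1_{i=2}\big[\sigma x(t)\cdot w^*(r)+\ell(r)\big]+\kappa\big[D(b)-D(r)\big]+O(\delta+e^{-\lambda L/4}), \tag{14}$$
where
$$D(b)=b+\int_\delta^{L/4}k(\tau)\,\mathsf E\,d(b-b')\,d\tau .$$
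The function $D$ is concave, and its Lipschitz constant is $O(1)$. The opponents' true positions have disappeared from (14), and by (12) its right side equals
$$\Phi_i(t_0,r)+1_{i=2}\,\sigma\big(x(t)-x^*(t_0)\big)\cdot w^*(r)+O(o).$$
Make the same comparison as in Step 2. By (7) and (13), a $\delta$-optimal pair satisfies
$$\Gamma(r-t_0)^2\le HW^2\zeta\,|r-t_0|+O(o).$$
Since $\Gamma>4HW^2$, this gives $|r-t_0|\le\zeta/2$ when $o$ is small.

*Step 4: the announced position.* Such an $r$ can be paired with any grid point $\tilde b$ within $\zeta/2$ of $t_0$. So by (14), a $\delta$-optimal pair has
$$D(b)\ge D(\tilde b)-O(\delta+e^{-\lambda L/4})/\kappa \tag{15}$$
for all these $\tilde b$. Let $\beta_i(\cdot)$ be the mean phase of group $i$, measured from $\vartheta_j$, and put
$$y^*=\int\rho(\tau)\beta_{3-i}(t-\tau)\,d\tau,\qquad |y^*|\le3\omega .$$

Let $|y|\le5\omega$, and take $\omega\le\min\{1,\zeta\}/10$. For $\tau\ge2$, (12) gives $\tau+y-\beta'\ge1$, so $d'(\tau+y-\beta')=d'(\tau)$. For $\tau\le2$ expand $d'$ about $\tau$. By (8),
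$$D'(t_0+y)=-\lambda(y-y^*)+O(\omega^2+e^{-\lambda L/4}).$$
For small $\omega$ and then large $L$, the error is at most $\lambda\nu\omega/4$. By concavity, $D'\le-\lambda\nu\omega/4$ to the right of $t_0+y^*+\nu\omega/2$, and $D'\ge\lambda\nu\omega/4$ to the left of $t_0+y^*-\nu\omega/2$.

Take $\Delta\le\nu\omega/4$. If $|b-t_0-y^*|>\nu\omega$, then some grid point $\tilde b$ within $4\omega$ of $t_0$ has $D(\tilde b)\ge D(b)+\lambda\nu^2\omega^2/16$. This contradicts (15) when $1/L$ and $\delta$ are small, given $\omega$ and $\kappa$. Thus every phase used by group $i$ at time $t$, measured from $\vartheta_j$, is within $\nu\omega$ of $y^*$.

*Step 5: the clocks synchronise.* Measure time from $12j$. Let $\beta_1^0,\beta_2^0$ agree with $\beta_1,\beta_2$ on $[-1,0)$, and solve
$$\beta_i^0(t)=\int\rho(\tau)\beta^0_{3-i}(t-\tau)\,d\tau\qquad(t\ge0).$$
The initial values lie in $[-\omega,\omega]$, and hence so do all later values. Recall that $\rho$ is supported in $[\frac12,1]$. Applying Step 4 on successive intervals of length $\delta$, we find that the phases used by group $i$ at $t\in[l/2,(l+1)/2)$ are within $(l+1)\nu\omega$ of $\beta_i^0(t)$, for $l=0,\dots,23$. As $24\nu=c<1$, they stay within $2\omega$ of zero. So the hypothesis of Steps 1 to 4 is maintained throughout the block.

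For $t\in[11,12)$, iteration gives $\beta_1^0(t)=(\rho^{*10}*\beta_1^0)(t)$ and $\beta_2^0(t)=(\rho^{*11}*\beta_1^0)(t)$. Both averages put density at least $c/2$ on the times in $[3,5]$. If $\bar\beta$ is the mean of $\beta_1^0$ over $[3,5]$, it follows that $|\beta_i^0(t)-c\bar\beta|\le(1-c)\omega$. Put $\vartheta_{j+1}=\vartheta_j+c\bar\beta$. Then $|\vartheta_{j+1}-\vartheta_j|\le\omega$, and the phases in the last unit of the block are within $(1-c)\omega+24\nu\omega=\omega$ of $\vartheta_{j+1}$. QED

**Theorem 4.3** *Suppose a learning rule $R$ fails (Z), respectively (P), and let $\mu\in(0,1)$. There are a finite game with $B=-A^T$, respectively $B=A^T$, a learning rate $\lambda$, a history, and numbers $L,\delta_0>0$ with the following property.*

*Let a share $\mu$ of population 1 apply $R$ to $n$ specified rows. Let all other agents consider all their strategies, form exponentially weighted beliefs with rate $\lambda$, and play $\delta_0$-best responses to them. Then for every history uniformly within $\delta_0$ of the given one, and all payoff matrices within $\delta_0$ of $(A,B)$,*
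$$\|\bar q(t+L/2)-\bar q(t)\|_1\ge1\qquad\text{for all }t\ge0 .$$
*In particular, this holds if the other agents use stochastic fictitious play with any given perturbation function and sufficiently small noise.*

**Proof:** Take the game (11) and the reference history, and consider a path as in the statement. Each group of fictitious players puts probability at most $\sqrt{\delta_0}$ on pure strategies that lose more than $\sqrt{\delta_0}$ against its belief. Condition its mixed strategy on the remaining pure strategies, which for small $\delta_0$ are all pairs by the choice of $A_0$. Replace the history by the reference history, and the payoffs by $(A,B)$.

These changes move all beliefs and streams by $O(\sqrt{\delta_0})$, uniformly in time, where the constant may now depend on the game. By (1) they move the strategy prescribed by $R$ by the same order. For small $\delta_0$ the modified path is therefore admissible.

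By Lemma 4.2, the phases used on it at times $t$ and $t+L/2$ differ by at most $\omega(5+L/2)<L/2$. So the announced positions at these two times are different, and group 2's strategies have disjoint supports. On the original path their distance is at least $2-4\sqrt{\delta_0}\ge1$.

The last assertion holds because the maximiser in (2) is a $\delta_0$-best response for all small $\varepsilon$, uniformly over bounded $u$. QED

Together with Theorems 3.3 and 3.4, this gives the characterisation.

**Corollary 4.4** *A learning rule $R$ passes (Z) if and only if play settles, in every rescaled zero sum game and from every history, in every anchored society whose types use either $R$ or stochastic fictitious play. The same is true with (P) in place of (Z) and rescaled partnership games in place of rescaled zero sum games.*

## 5 Beliefs, Inertia and Imitation

The tests involve no game and no opponent, so they are often easy to apply. We begin with choice functions. Hofbauer and Hopkins (2005) discuss whether these should be derived from random payoff shocks or from deterministic control costs, which give a strictly larger class (Hofbauer and Sandholm, 2002). Convergence singles out control costs.

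**Theorem 5.1** *Let $C:\mathbb R^n\to S_n$ be locally Lipschitz, and consider the rule $\dot u=\lambda(w-u)$, $p=C(u)$. The following are equivalent: the rule passes (Z); it passes (P); $C$ is the gradient of a convex function $\varphi$. In that case $C(u)$ maximises $p\cdot u-\varphi^*(p)$ over $S_n$, where the control cost $\varphi^*$ is the convex conjugate of $\varphi$.*

**Proof:** Every periodic Lipschitz path $u$ arises from the stream $w=u+\dot u/\lambda$, and
$$\langle p\cdot w\rangle-\langle p\rangle\cdot\langle w\rangle=\big[\langle C(u)\cdot u\rangle-\langle C(u)\rangle\cdot\langle u\rangle\big]+\tfrac1\lambda\langle C(u)\cdot\dot u\rangle,$$
$$\langle\dot p\cdot w\rangle=-\langle C(u)\cdot\dot u\rangle+\tfrac1\lambda\langle\dot p\cdot\dot u\rangle .$$
If $C$ is the gradient of a convex function, then $\langle C(u)\cdot\dot u\rangle=0$, and the other terms are nonnegative because $C$ is monotone.

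Conversely, run a given loop in both directions, very quickly under (Z) and very slowly under (P). The term $\langle C(u)\cdot\dot u\rangle$ dominates unless $\oint C\cdot du=0$. So $C$ is a gradient. Under (Z), monotonicity follows from (5) with constant streams. Under (P), move $u$ back and forth at constant speed between $u^0$ and $u^1$. Then $\langle\dot p\cdot\dot u\rangle$ is a positive multiple of $(C(u^1)-C(u^0))\cdot(u^1-u^0)$, which must therefore be nonnegative. The last assertion is Fenchel duality. QED

For example, consider a Luce rule $C_a(u)\propto F(u_a)$ with $F$ positive and locally Lipschitz, and $n\ge2$. Lemma 3.1(c) forces $F$ to be exponential. So every nonconstant Luce rule other than logit can produce cycles in both classes of games. Control costs also emerge without any assumption that agents form beliefs.

**Theorem 5.2** *If a learning rule passes both tests, its steady state choice is the gradient of a convex function.*

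**Proof:** $C$ is monotone by (5). Let the stream run round a smooth loop more and more slowly. By (1), $p-C(w)\to0$ uniformly, so (P) gives $\oint C\cdot dw\le0$. Reversing the loop gives equality. QED

Equation (4) has a second interpretation. The vectors $x,y$ may be the current strategy distributions in populations whose members revise at random times, responding to current payoffs. This is the *inertial* rule
$$\dot p=\lambda\big(C(w)-p\big), \tag{16}$$
with $C$ a perturbed best response as in (2). If everybody uses it with $\lambda=1$, the dynamics are again (4), and they converge in both classes of games. Yet the two rules cannot always be mixed.

**Theorem 5.3** *For $n\ge2$, the inertial rule passes (P) and fails (Z).*

**Proof:** We have $w=-\varepsilon v'(C(w))$ modulo $\mathbf 1$, and $\langle v'(p)\dot p\rangle=0$. So by concavity,
$$\langle\dot p\cdot w\rangle=\lambda\varepsilon\big\langle\big(v'(p)-v'(C(w))\big)\big(C(w)-p\big)\big\rangle\ge0 .$$

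Suppose (Z) held. Let the stream alternate ever more quickly between $w^0$ and $w^1$, spending equal time at each, and let $\bar w$ be their midpoint. The response tends to $p^\circ=\frac12(C(w^0)+C(w^1))$. By (5), $(p^\circ-C(\hat w))\cdot(\bar w-\hat w)\ge0$ for all $\hat w$. Letting $\hat w$ approach $\bar w$ from every direction gives $p^\circ=C(\bar w)$. So $C$ is affine. Being bounded, it is constant, which is false. QED

Finally, consider the replicator dynamics with mutation,
$$\dot p_a=p_a(w_a-p\cdot w)+\epsilon(z_a-p_a), \tag{17}$$
where $\epsilon>0$ and $z$ is an interior point of $S_n$. Equations of this kind describe imitation with occasional errors, and are related to reinforcement learning (Hopkins, 2002).

**Theorem 5.4** *Equation (17) defines a learning rule that passes both tests. Hence play in any anchored society of such learners and stochastic fictitious players settles in all rescaled zero sum and rescaled partnership games.*

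**Proof:** For bounded streams, the set where all $p_a$ exceed a small constant is forward invariant. Given two solutions, let $N$ be the difference between the largest and smallest of the numbers $\log(p_a/\tilde p_a)$. The largest is nonnegative and the smallest is nonpositive, so (17) gives
$$\dot N\le2|w-\tilde w|-\epsilon(\min_a z_a)N$$
almost everywhere. Since $|p_a-\tilde p_a|\le N$, each stream has a unique solution on $\mathbb R$ that is bounded away from the boundary, and (1) holds with an exponential $h$. Bounded speed is clear.

With $\hat p=C(\hat w)$, direct calculation gives
$$(p-\hat p)\cdot(w-\hat w)=-\frac d{dt}\sum_a\hat p_a\log p_a+\epsilon\sum_az_a\Big(\frac{p_a}{\hat p_a}+\frac{\hat p_a}{p_a}-2\Big),$$
$$\dot p\cdot w=-\epsilon\frac d{dt}\sum_az_a\log p_a+\sum_a\frac{\dot p_a^2}{p_a}.$$
The differentiated terms are bounded and the others are nonnegative. This proves (5) and (P). QED

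## 6 Relation to Other Results

Theorems 3.3 and 3.4 extend the global convergence results of Hofbauer and Hopkins (2005) and Hofbauer and Sandholm (2002) for (4). Fudenberg and Takahashi (2011) allow agents to hold different beliefs while using stochastic fictitious play. So and Ma (2025) study equilibria that are stable under whole families of smoothed best response dynamics in games with many players. Like Hofbauer and Hopkins, they obtain conditions on the game rather than on the rule.

The inequalities in Lemma 3.1 have established names in control theory. Inequality (5) is a form of equilibrium independent passivity (Hines, Arcak and Packard, 2011). Gao and Pavel (2021) use this property for discounted logit learning. Cheung and Piliouras (2021) and Abdelraouf and Shamma (2025) connect passivity with regret. The inequality in part (b) is the counterclockwise property of Angeli (2006), which Martins, Certório and Hankins (2024) use to prove convergence in potential games. Our Section 3 adapts these ideas. The first identity in the proof of Theorem 5.4 is essentially the Lyapunov calculation of Abe, Sakamoto and Iwasaki (2022).

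The closest predecessors of Theorem 4.3 are converse passivity theorems. Mabrok and Shamma (2016) show that evolutionary dynamics which are not passive can be destabilised by a "higher order" game, whose payoffs have dynamics of their own. Khong and van der Schaft (2018) show that a system which is stable against all passive environments must be passive. Kharitenko and Scherer (2022) prove that a multiplier test for a linear system with monotone gradient feedback becomes exact when the dimension may be increased, and our use of large games is in the same spirit. Hofbauer and Sandholm (2009) give an example in which revision that lacks an integrability property cycles in a stable game. In Theorem 4.3 the rule is an arbitrary nonlinear one with fading memory, the environment is a finite matrix game played by standard learners, and the cycling is robust.

It matters that the users of the rule share their population with fictitious players. Take an inertial learner with two strategies, facing a single stochastic fictitious player in a zero sum game. Let their rates be $\lambda$ and $\lambda'$. The latter's belief $x\in[0,1]$ satisfies
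$$\ddot x+(\lambda+\lambda')\dot x=\lambda\lambda'\big(F(x)-x\big)$$
for a nonincreasing function $F$. This damped equation always converges, although the inertial rule fails (Z). The cycles of Theorem 4.3 can thus be an effect of heterogeneity within a population.

## 7 Conclusions

Convergence in rescaled zero sum and rescaled partnership games is independent of the learning process within limits that can be stated exactly. Among rules with Lipschitz fading memory and bounded speed, those that can join stochastic fictitious play in zero sum games are the ones whose timing never costs them anything on a periodic stream. In partnership games they are the ones whose adjustments are on average weak improvements. A rule that meets both conditions must, in steady state, behave as a maximiser subject to a convex control cost. This gives a dynamic justification for the deterministic perturbation model of Hofbauer and Hopkins.

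The results have limits. They concern deterministic dynamics in continuous time. They exclude rules that never forget, such as the replicator dynamics without mutation, and rules that use information other than their own payoff vectors. The games in Theorem 4.3 are large, and the learning rate of the fictitious players is chosen to suit the rule: slow in the zero sum case and fast in the partnership case. How small such games can be, and hence whether the predicted cycles could be produced in the laboratory, remains open.
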